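# Minimaxity of Bayes estimators for scale mixtures of normal distributions: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of the mean of a variance mixture of \(p\)-variate normal distributions, \(p\ge3\), is considered under quadratic loss. The main theorem of Fourdrinier, Kortbi and Strawderman [J. Multivariate Anal. 99 (2008) 74–93] asserts minimaxity of Bayes estimators for normal mixture priors whose mixing function behaves like \(t^\beta\) at infinity, under moment and monotone likelihood ratio conditions. For \(\beta\ge0\) we give a short elementary proof under weaker hypotheses. For \(\beta<0\) the theorem is false as stated. When \(\beta\le-1\), every prior it covers gives a non-minimax estimator after a sufficiently strong contraction, although contraction preserves the hypotheses. We recover the conclusion for all \(\beta<0\) in the theorem's range when the prior is sufficiently dilated, its mixing function is bounded near zero, and the sampling variance has a finite moment of order \(1-\beta\). None of these three conditions can simply be omitted.

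*AMS subject classification:* primary 62C20; 62C10

*Keywords:* Minimax estimators; Bayes estimators; Normal variance mixtures; Quadratic loss; Counterexample

## 1. Introduction

This paper concerns Bayes estimators of \(\theta\in\mathbb R^p\), \(p\ge 3\), when \(X\mid V\sim N_p(\theta,VI)\) and the prior is a variance mixture of normals with mixing function \(h\). For this model, Strawderman [13] and Berger [1] proved minimaxity of \((1-r(\|X\|^2)/\|X\|^2)X\) when \(r\) is non-negative, non-decreasing and suitably bounded. Strawderman's bound is the larger one, but he also requires \(r(w)/w\) to be non-increasing.

Following Maruyama [9], Fourdrinier, Kortbi and Strawderman [4] applied these criteria to priors with \(h(t)\sim ct^\beta\). Their main result, Theorem 3.1 of [4], uses Berger's bound, and their Theorem 3.2 is a variant with Strawderman's. They derive the monotonicity of \(r\) from an integration by parts and the FKG inequality, and then compute \(\lim_{w\to\infty}r(w)\) by a dominated convergence argument.

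These two theorems cannot be proved in their stated generality, because they are false for \(\beta<0\). We establish the following instead.

* For \(\beta\ge0\), the main theorem follows from Stein's identity, one change of variable and the covariance inequality (Theorem 3.1). The proof needs neither the monotonicity of \(r\) nor its limit. It also needs no derivative of \(h\), and no density or likelihood ratio condition for \(V\).
* For \(\beta\le-1\), which includes all the proper priors, the conclusion fails for every sufficiently contracted version of the prior (Theorem 3.2). It also fails for some priors with \(-1<\beta<0\) (Example 4.2).
* For \(\beta<0\), the conclusion holds for every sufficiently dilated version of the prior, provided \(h\) is bounded near \(0\) and \(E[V^{1-\beta}]<\infty\) (Theorem 3.3). These two provisos are hypotheses of the lemmas of [4], though not of its theorems. The same argument gives the variant with Strawderman's bound for \(\beta\ge0\), without its additional likelihood ratio hypothesis.

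Bounding Stein's expression for the risk directly is the approach of Fourdrinier, Strawderman and Wells [8] in the normal case. The closest non-normal work is that of Fourdrinier and Strawderman [7] and Fourdrinier, Mezoued and Strawderman [5,6] on superharmonic and power priors for Berger's class of densities, and of Maruyama and Takemura [10] on the harmonic prior. In the normal case, the scale of the prior already plays a role for the Student priors of [8], and Bhagwat, Strawderman and George [2] dilate priors to obtain minimax multiple shrinkage estimators. We know of no earlier simplification or correction of [4].

Section 2 gives the estimator, its risk and the statements of [4]. The theorems are in Section 3, examples in Section 4 and final remarks in Section 5. The Appendix proves two lemmas that are used only for Theorem 3.3.

## 2. General expression of Bayes estimators and of their risk

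Let \(X\mid V\sim N_p(\theta,VI)\), where \(p\ge3\) and \(V>0\) has a known law with mean \(\mu<\infty\). The loss is \(\|\delta-\theta\|^2\). The estimator \(X\) has constant risk \(p\mu\). This is the minimax risk: even if \(V\) is revealed, the Bayes risk for the prior \(N_p(0,tI)\) is \(pE[Vt/(V+t)]\), which tends to \(p\mu\) as \(t\to\infty\).

The prior is \(\int_0^\infty N_p(0,tI)\,h(t)\,dt\), where \(h\ge0\) and

\[
0<\int_0^\infty(1+t)^{-p/2}h(t)\,dt<\infty. \tag{2.1}
\]

We set \(h(t)=0\) for \(t\le0\) and write \(h_\sigma(t)=\sigma^{-1}h(t/\sigma)\) for \(\sigma>0\). For \(z,w>0\), define

\[
k_i(z)=E[V^ih(z-V)]\quad(i=0,1),\qquad
I_j[k](w)=\int_0^\infty z^{-p/2-j}e^{-w/(2z)}k(z)\,dz\quad(j\ge0).
\]

By (2.1), each \(I_j[k_i]\) is a finite, positive Laplace transform, and its derivative is \(-\frac12I_{j+1}[k_i]\).

Given \(V\) and the prior variance \(T\), the vector \(X\) is \(N_p(0,ZI)\) with \(Z=V+T\), and \(\theta\) has posterior mean \((1-V/Z)X\). With \(w=\|x\|^2\), the (generalized) Bayes estimator is therefore

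\[
\delta_h(x)=(1-\psi(w))\,x,\qquad
\psi(w)=E[V/Z\mid x]=\frac{I_1[k_1]}{I_0[k_0]}\in(0,1). \tag{2.2}
\]

Put

\[
r=w\psi,\qquad s=\frac{wI_1[k_0]}{I_0[k_0]},\qquad s^*=\frac{wI_2[k_1]}{I_1[k_1]}. \tag{2.3}
\]

Then \(2w\psi'/\psi=s-s^*\), so the vector field \(\gamma(x)=\psi(\|x\|^2)x\) has divergence \(\psi\,(p+s-s^*)\). If \(s\) and \(s^*\) are bounded, \(\gamma\) is Lipschitz. Stein's identity [12], \(E[(X-\theta)\cdot\gamma(X)\mid V]=VE[\operatorname{div}\gamma(X)\mid V]\), then gives

\[
R(\theta,\delta_h)-p\mu=E_\theta\big[\psi\,\{r-2V(p+s-s^*)\}\big], \tag{2.4}
\]

where all functions are evaluated at \(\|X\|^2\).

We shall use the *covariance inequality*: \(E[f_1(V)f_2(V)]\le E[f_1(V)]\,E[f_2(V)]\) when \(f_1\) is non-decreasing and \(f_2\) is non-increasing.

We now recall what is asserted in [4]. A function \(f\ge0\) on \((0,\infty)\) has *monotone likelihood ratio* (MLR) as a scale family if

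\[
f(u_1t_1)f(u_2t_2)\le f(u_1t_2)f(u_2t_1)\qquad(u_1\le u_2,\ t_1\le t_2). \tag{2.5}
\]

For measurable \(f\) that is not almost everywhere zero, it is standard that (2.5) is equivalent to log-concavity of \(x\mapsto f(e^x)\). The hypotheses of [4] are the following.

**(H)** \(V\) has a density \(g\), and \(E[V]\) and \(E[V^{-p/2}]\) are finite. The function \(h\) is locally absolutely continuous on \((0,\infty)\) and is \(O(t^{-\alpha})\) at \(0\) for some \(\alpha<1\). For some \(\beta<p/2-1\), \(h(t)/t^\beta\to c\in(0,\infty)\) as \(t\to\infty\). Both \(g\) and \(h\) have MLR.

Write

\[
a=p-2-2\beta>0,\qquad c_B=\frac{E[V^{1-p/2}]}{E[V^{-p/2}]},\qquad c_S=\frac1{E[V^{-1}]}.
\]

Conditions (3.9) and (3.11) of [4] are, respectively,

\[
a\mu\le2(p-2)c_B, \tag{B}
\]
\[
a\mu\le2(p-2)c_S. \tag{S}
\]

The main theorem of [4] asserts that (H) and (B) imply minimaxity of \(\delta_h\). The variant asserts the same under (H), (S) and

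**(M)** the densities proportional to \(h(z(1-\lambda))g(z\lambda)\), \(0<\lambda<1\), have decreasing monotone likelihood ratio in \(z\).

Besides (2.1), (H) has two consequences that we need. First, taking \(t_1=1\) in (2.5) for \(h\), dividing by \(t_2^\beta\) and letting \(t_2\to\infty\) shows that

\[
h(t)/t^\beta\ \text{ is non-decreasing on }(0,\infty). \tag{2.6}
\]

Second, \(V^{1-p/2}\) and \(V^{-1}\) have strictly positive covariance, so \(c_B<c_S\). Thus (B) implies (S) with strict inequality.

## 3. Minimax Bayes estimators

The short proof rests on a scaling inequality.

**Lemma 3.1.** *Let \(\beta<p/2-1\) and \(k\ge0\). If \(k(z)/z^\beta\) is non-decreasing and \(I_j[k]\) is finite on \((0,\infty)\), then \(wI_{j+1}[k]\le(a+2j)I_j[k]\).*

**Proof.** The substitution \(z=wu\) gives

\[
w^{a/2+j}I_j[k](w)=\int_0^\infty u^{\beta-p/2-j}e^{-1/(2u)}\,\frac{k(wu)}{(wu)^\beta}\,du .
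\]

This is non-decreasing in \(w\). Differentiating the left-hand side gives the result. □

In view of (2.6), the next theorem contains the whole case \(\beta\ge0\) of the main theorem of [4].

**Theorem 3.1.** *Let \(V>0\) have any law with \(E[V]\) and \(E[V^{-p/2}]\) finite. Let \(h\) satisfy (2.1) and (2.6) with \(0\le\beta<p/2-1\). If (B) holds, then \(\delta_h\) is minimax.*

**Proof.** Since \(\beta\ge0\), the function \(h\) is non-decreasing. The covariance inequality gives \(k_1\le\mu k_0\), and hence \(r\le\mu s\). Moreover,

\[
\frac{h(z-v)}{z^\beta}=\frac{h(z-v)}{(z-v)^\beta}\Big(1-\frac vz\Big)^\beta\qquad(z>v)
\]

is non-decreasing in \(z\), so \(k_0(z)/z^\beta\) and \(k_1(z)/z^\beta\) are non-decreasing. Lemma 3.1 gives \(s\le a\) and \(s^*\le a+2=p-2\beta\). Using (B) in the last step,

\[
p+s-s^*\ \ge\ 2\beta+s\ \ge\ \frac{p-2}{a}\,s\ \ge\ \frac{p-2}{a\mu}\,r\ \ge\ \frac r{2c_B}.
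\]

So \(D=\psi\,(p+s-s^*)\) is bounded and non-negative, and (2.4) yields

\[
R(\theta,\delta_h)-p\mu\le-2E_\theta\big[(V-c_B)D(\|X\|^2)\big].
\]

It remains to check Berger's bound [1], \(E_\theta[V\mid X]\ge c_B\). With \(u=\|x-\theta\|^2\), the function \(e^{-u/(2v)}\) is non-decreasing in \(v\), so

\[
E\big[(V-c_B)V^{-p/2}e^{-u/(2V)}\big]\ \ge\ e^{-u/(2c_B)}\,E\big[(V-c_B)V^{-p/2}\big]=0 .
\]

This is the required bound. □

We turn to \(\beta<0\). Conditions (H) and (B) are unchanged when \(h\) is replaced by \(h_\sigma\). But a proper prior tends to the point mass at \(0\) as \(\sigma\to0\), and the estimator \(0\) is not minimax. The next theorem makes this precise.

**Theorem 3.2.** *Assume (H) with \(\beta\le-1\). Then \(\delta_{h_\sigma}\) fails to be minimax for all sufficiently small \(\sigma\).*

**Proof.** Fix \(w>0\) and let \(\phi(z)=z^{-p/2}e^{-w/(2z)}\). For any mixing function \(h\), (2.2) reads

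\[
1-\psi(w)=\frac{\int_0^\infty P(t)h(t)\,dt}{\int_0^\infty Q(t)h(t)\,dt},\qquad
P(t)=E\Big[\frac{t\,\phi(V+t)}{V+t}\Big],\quad Q(t)=E[\phi(V+t)]. \tag{3.1}
\]

Here \(P(t)\le C_w\,t(1+t)^{-p/2-1}\), and \(Q\) is continuous and positive on \([0,\infty)\).

Apply (3.1) to \(h_\sigma\) and let \(\sigma\to0\). By (H), \(h(t)\le C/t\) for all \(t>0\), and hence \(h_\sigma(t)\le C/t\). The numerator therefore stays bounded. If \(\beta<-1\), then \(h_\sigma\to0\) pointwise, and the numerator tends to \(0\) by dominated convergence.

The denominator equals \(\int Q(\sigma u)h(u)\,du\). By Fatou's lemma its lower limit is at least \(Q(0)\int h\), which is positive, and is infinite if \(\beta=-1\).

In both cases \(\delta_{h_\sigma}(x)\to0\) for every \(x\ne0\). By Fatou's lemma again, \(\liminf_{\sigma\to0}R(\theta,\delta_{h_\sigma})\ge\|\theta\|^2\). Choose \(\|\theta\|^2>p\mu\). □

Example 4.1 shows that (H), (B) and \(\beta\le-1\) can hold together.

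*Comment (the gap in [4]).* The proof of Lemma 3.1 of [4] applies the FKG inequality to the function

\[
(\lambda,t)\mapsto\frac1{1-\lambda}\cdot\frac{h'(1/t)}{t\,h(1/t)},
\]

which is said to be non-decreasing in \(\lambda\). This is true only where \(h'\ge0\). Under (H), \(h\) is non-decreasing exactly when \(\beta\ge0\).

To repair the case \(\beta<0\), we compare \(r\) with a function that is monotone. This needs two lemmas, whose proofs are in the Appendix.

**Lemma 3.2.** *Let \(V\) have density \(g\). Suppose that \(g\), \(h_0\) and \(q\) have MLR, that \(q>0\), and that \(h_0\) is non-decreasing and vanishes on \((-\infty,0]\). Put \(\ell_i(z)=q(z)E[V^ih_0(z-V)]\), and suppose that \(0<I_0[\ell_0]<\infty\) on \((0,\infty)\). Then \(wI_1[\ell_1]/I_0[\ell_0]\) is non-decreasing in \(w\).*

The second lemma is the key inequality of Strawderman [13], without his assumption that \(r(w)/w\) is non-increasing.

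**Lemma 3.3.** *Let \(E[V^{-1}]<\infty\) and \(W=\|X\|^2\). For every bounded non-decreasing function \(r\ge0\) and every \(\theta\),*

\[
E_\theta[V\,r(W)/W]\ \ge\ c_S\,E_\theta[r(W)/W].
\]

**Theorem 3.3.** *Assume (H).*

*(a) If \(\beta\ge0\) and (S) holds, then \(\delta_h\) is minimax.*

*(b) Let \(\beta<0\), let \(h\) be bounded near \(0\), and let \(E[V^{1-\beta}]<\infty\). If (S) holds strictly, in particular if (B) holds, then \(\delta_{h_\sigma}\) is minimax for all sufficiently large \(\sigma\). Inequality (3.4) below is an explicit sufficient condition on \(\sigma\).*

**Proof.** We begin with (b). The function \(h\) is unimodal, extends continuously to \([0,\infty)\) and tends to \(0\) at infinity. Let \(t_*\ge0\) maximize this extension, and put

\[
\omega(u)=\sup_{t\ge t_*}\frac{h(t)}{h(t+u)},\qquad
\rho=\max_{i=0,1}\frac{E[V^i\omega(V/\sigma)]}{E[V^i]}\ \ge1. \tag{3.2}
\]

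On \([t_*,\infty)\), \(h\) is non-increasing, and \(\log\{h(t)/(1+t)^\beta\}\) is continuous with a finite limit. Hence \(\omega\) is non-decreasing, \(\omega(0+)=1\) and \(\omega(u)\le C(1+u)^{-\beta}\). By dominated convergence, \(\rho\to1\) as \(\sigma\to\infty\).

For \(t>0\), split \(h_\sigma=h_0q\) into its rising and falling factors,

\[
h_0(t)=\sigma^{-1}h\big(\min(t/\sigma,t_*)\big),\qquad q(t)=h\big(\max(t/\sigma,t_*)\big)/h(t_*).
\]

Both are log-concave functions of \(\log t\), so both have MLR. Let \(\ell_i\) be as in Lemma 3.2, and let \(k_i,\psi,r,s,s^*\) refer to \(h_\sigma\). For \(0<v<z\) we have \(1\le q(z-v)/q(z)\le\omega(v/\sigma)\). The covariance inequality, applied to \(\omega(v/\sigma)\) and \(h_0(z-v)\) under the density proportional to \(v^ig(v)\), gives

\[
\ell_i\le k_i\le\rho\,\ell_i\qquad(i=0,1). \tag{3.3}
\]

Define \(\tilde\psi,\tilde r,\tilde s,\tilde s^*\) by the ratios in (2.2) and (2.3), with \(\ell_i\) in place of \(k_i\). By (3.3), each is within a factor \(\rho\) of its counterpart.

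Since \(\beta<0\), (2.6) shows that \(q(z)/z^\beta\), and hence \(\ell_0(z)/z^\beta\), is non-decreasing. Lemma 3.1 gives \(\tilde s\le a\). The covariance inequality gives \(\ell_1\le\mu\ell_0\), so \(\tilde r\le\mu\tilde s\le a\mu\). By Lemma 3.2, \(\tilde r\) is non-decreasing, so \(2+\tilde s-\tilde s^*=2w\tilde r'/\tilde r\ge0\). Thus \(s\) and \(s^*\) are bounded, and

\[
p+s-s^*\ \ge\ p+\tilde s/\rho-\rho(\tilde s+2)\ \ge\ d(\rho):=p-2\rho-a(\rho-1/\rho).
\]

If \(d(\rho)>0\), then (2.4) and Lemma 3.3, applied to \(\tilde r\), give

\[
R(\theta,\delta_{h_\sigma})-p\mu
\le\rho^2a\mu\,E_\theta[\tilde\psi]-\frac{2d(\rho)}\rho E_\theta[V\tilde\psi]
\le\Big(\rho^2a\mu-\frac{2c_S\,d(\rho)}\rho\Big)E_\theta[\tilde\psi].
\]

So \(\delta_{h_\sigma}\) is minimax whenever

\[
\rho^3a\mu\le2c_S\,\{p-2\rho-a(\rho-1/\rho)\}. \tag{3.4}
\]

At \(\rho=1\) this is (S). If (S) is strict, (3.4) therefore holds for all large \(\sigma\), which proves (b).

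For (a), take \(\sigma=1\), \(h_0=h\) and \(q=1\). Then (3.3) holds with \(\rho=1\), and \(\ell_0(z)/z^\beta\) is non-decreasing as in the proof of Theorem 3.1. The rest of the argument is unchanged, and (3.4) is exactly (S). □

## 4. Examples

**Example 4.1.** *Gamma mixing and a proper prior.* Let \(p=8\), let \(V\) be gamma with shape and rate \(n\ge24\), and let \(h(t)=(1+t)^{-2}\). Then

\[
\beta=-2,\qquad a=10,\qquad \mu=1,\qquad c_B=1-4/n,\qquad c_S=1-1/n .
\]

Every \(h_\sigma\) is bounded and satisfies (H) and (B), and \(V\) has all positive moments.

(1) *Failure of the main theorem of [4].* By Theorem 3.2, \(\delta_{h_\sigma}\) is not minimax for small \(\sigma\).

(2) *Failure of the variant.* Take \(\sigma=2/n\). Condition (M) holds, since

\[
\frac{\partial^2}{\partial z\,\partial\lambda}\log\{h_\sigma(z(1-\lambda))g(z\lambda)\}
=\frac n{\{1+nz(1-\lambda)/2\}^2}-n\le0 .
\]

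Let \(T\) have density \(h_{2/n}\), independently of \(V\). As \(n\to\infty\), \((V,T)\to(1,0)\) in probability. Since \(\phi\) is bounded and continuous, (3.1) shows that \(\delta_{h_{2/n}}(x)\to0\) for \(x\ne0\). The sampling density converges almost everywhere to that of \(N_8(\theta,I)\). By Fatou's lemma the risk at \(\theta\) has lower limit at least \(\|\theta\|^2\), while the minimax risk is always \(8\). So the estimator is not minimax for large \(n\).

(3) *Minimaxity using Theorem 3.3.* Here \(\omega(u)=(1+u)^2\) and

\[
\rho=1+\frac{2(n+1)}{n\sigma}+\frac{(n+1)(n+2)}{n^2\sigma^2}.
\]

For \(n\ge24\) and \(\sigma\ge110\) we have \(\rho\le1.02\). The left-hand side of (3.4) is then below \(10.62\) and the right-hand side is above \(10.66\). So \(\delta_{h_\sigma}\) is proper Bayes and minimax.

**Example 4.2.** *Exponents between \(-1\) and \(0\).* Keep \(p=8\) and \(n=24\). Let \(h(t)=(\eta+t)^{\varepsilon-1}\), where \(0<\varepsilon<1\) and \(\eta\) is either \(\varepsilon\) or \(0\). Conditions (H) and (B) hold with \(\beta=\varepsilon-1\).

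As \(\varepsilon\to0\), \(h(t)\to1/t\) while \(h(t)\le1+1/t\). The numerator in (3.1) stays bounded, and the denominator tends to infinity by Fatou's lemma. As in Theorem 3.2, \(\delta_h\) is not minimax for small \(\varepsilon\).

The choice \(\eta=\varepsilon\) gives a counterexample with smooth bounded \(h\). For \(\eta=0\), the estimator \(\delta_{h_\sigma}\) does not depend on \(\sigma\), so boundedness near \(0\) cannot be omitted from Theorem 3.3(b).

**Example 4.3.** *Pareto mixing.* Let \(p=44\), \(g(v)=3v^{-4}\) for \(v\ge1\), and \(h(t)=(1+t)^{-7}\). Then \(a=56\), \(\mu=3/2\) and \(c_B\ge1\). So (H) and (B) hold, but \(E[V^{1-\beta}]=\infty\).

Fix any \(\sigma\). For \(0<t<z-1\) we have \(g(z)\le g(z-t)\le(1+t)^4g(z)\). Hence, for \(z\ge2\),

\[
E[T\mid Z=z]\le\frac{\int_0^\infty t(1+t)^4h_\sigma(t)\,dt}{\int_0^1h_\sigma(t)\,dt}<\infty,
\]

while \(T\le1\) when \(Z\le2\). It follows that \(1-\psi(w)=E[T/Z\mid x]\le C\,E[1/Z\mid x]\).

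This tends to \(0\) as \(w\to\infty\). Indeed \(Z\ge1\), and comparison with \(\{Z\ge2M\}\) shows that \(\{Z\le M\}\) has posterior probability \(O(e^{-w/(4M)})\) for each \(M\). Thus \(\delta_{h_\sigma}(x)=o(\|x\|)\), and Fatou's lemma gives

\[
\liminf_{\|\theta\|\to\infty}R(\theta,\delta_{h_\sigma})/\|\theta\|^2\ge1 .
\]

No value of \(\sigma\) gives a minimax estimator, so the moment condition cannot be omitted from Theorem 3.3(b).

## 5. Conclusions

For \(\beta\ge0\), the main theorem of [4] reduces to the three inequalities \(r\le\mu s\), \(s\le a\) and \(s^*\le a+2\). All three follow from the monotonicity of \(h(t)/t^\beta\). In this range, the likelihood ratio conditions in (H) serve to replace Berger's constant by Strawderman's, and (M) is unnecessary.

For \(\beta<0\) the published statements need further hypotheses. In particular, no condition that is invariant under rescaling of \(h\) can make a proper prior satisfying (H) yield a minimax estimator. Theorem 3.3(b) gives a corrected statement.

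We do not claim that (3.4) identifies the smallest possible \(\sigma\). Nor do we determine which individual priors with \(\beta<0\) give minimax estimators without dilation.

## Appendix A.

We use the following theorem of Prékopa [11].

**Lemma A1.** *If \(F:\mathbb R^m\times\mathbb R^n\to[0,\infty)\) is log-concave, then \(x\mapsto\int F(x,y)\,dy\) is log-concave.*

**Proof of Lemma 3.2.** Write the function as the product

\[
\frac{wI_1[\ell_0]}{I_0[\ell_0]}\cdot\frac{I_1[\ell_1]}{I_1[\ell_0]}. \tag{A.1}
\]

We show that both factors are non-decreasing. Let \(H(x)=\log h_0(e^x)\), a concave non-decreasing function with values in \([-\infty,\infty)\). With \(z=e^y\) and \(v=e^u\),

\[
I_0[\ell_0](e^x)=\iint_{u<y}\exp\Big\{\Big(1-\frac p2\Big)y+u-\frac{e^{x-y}}2+H\big(\log(e^y-e^u)\big)\Big\}\,q(e^y)\,g(e^u)\,du\,dy .
\]

The function \(\log(e^y-e^u)=y+\log(1-e^{u-y})\) is concave on \(\{u<y\}\), so the integrand is log-concave in \((x,y,u)\). By Lemma A1, \(\log I_0[\ell_0](e^x)\) is concave. The first factor in (A.1), at \(w=e^x\), is \(-2\) times its derivative and is therefore non-decreasing.

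Next, \(h_0(t)=\exp H(\log t)\) is log-concave. So the densities in \(v\) proportional to \(h_0(z-v)g(v)\) have increasing likelihood ratio in \(z\). Their mean \(\ell_1(z)/\ell_0(z)\) is therefore non-decreasing on \(\{\ell_0>0\}\) (compare Efron [3]).

The second factor in (A.1) is the expectation of \(\ell_1/\ell_0\) under the density proportional to \(z^{-p/2-1}e^{-w/(2z)}\ell_0(z)\). These densities have increasing likelihood ratio in \(w\), so this factor is also non-decreasing. □

**Proof of Lemma 3.3.** Let \(F(v)=vE_\theta[r(W)/W\mid V=v]\). As in [13], it suffices to show that \(F\) is non-decreasing, since the covariance inequality then gives \(E[F(V)/V]\le E[F(V)]\,E[V^{-1}]\).

Put \(\nu=p/2-1\) and \(\tau=\|\theta\|^2/(2v)\). Let \(\pi_k=e^{-\tau}\tau^k/k!\), with \(\pi_{-1}=0\), and let \(\Gamma_m\) denote a standard gamma variable of shape \(m\). Given \(V=v\), the law of \(W\) is the mixture of the laws of \(2v\Gamma_{\nu+k+1}\) with weights \(\pi_k\). Therefore

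\[
2F(v)=\sum_{k\ge0}\frac{\pi_kA_k}{\nu+k},\qquad A_k=E[r(2v\Gamma_{\nu+k})].
\]

The \(A_k\) are bounded and non-negative, and \(\Delta_k=A_{k+1}-A_k\ge0\). Differentiating the gamma densities and the Poisson weights gives

\[
v\,\partial_vA_k=(\nu+k)\Delta_k,\qquad v\,\partial_v\pi_k=\tau(\pi_k-\pi_{k-1}).
\]

The differentiated series converges locally uniformly in \(v\). With the non-increasing sequence \(b_k=\tau/(\nu+k)\), and since \(A_k\ge\sum_{j<k}\Delta_j\),

\[
\begin{aligned}
2vF'(v)&=\sum_{k\ge0}\pi_k\big\{\Delta_k(1-b_{k+1})+A_k(b_k-b_{k+1})\big\}\\
&\ge\sum_{j\ge0}\Delta_j\Big\{\pi_j(1-b_{j+1})+\sum_{k>j}\pi_k(b_k-b_{k+1})\Big\}.
\end{aligned}
\]

The last expression in braces is non-negative if \(b_{j+1}\le1\). Otherwise let \(N\ge j+1\) be the largest index with \(b_N>1\). Then \(N<\tau\), so \(\pi_k\ge\pi_j\) for \(j<k\le N\), and

\[
\sum_{k=j+1}^N\pi_k(b_k-b_{k+1})\ \ge\ \pi_j(b_{j+1}-b_{N+1})\ \ge\ \pi_j(b_{j+1}-1).
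\]

The expression in braces is again non-negative. Hence \(F'\ge0\). □
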